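# Predictor-Feedback CACC With Distinct Actuation Delays and Uncertain Communication Delays: Exact Time-Headway Conditions for $\mathcal L_p$ String Stability Under Linear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative adaptive cruise control (CACC) of heterogeneous platoons under the multiple-predecessor-following (MPF) topology. The vehicles have known third-order dynamics and known, distinct actuation delays. Each communication delay is constant and is only known to lie in an interval. We determine the time headways for which stable, linear, time-invariant control laws can achieve exact regulation and $\mathcal L_p$ string stability for all delay values, with the speeds of the predecessors regarded as independent inputs. There are two necessary and sufficient conditions. The first governs every $p\in(1,\infty)$ and involves only the upper bounds of the communication delays. The second governs $p=1$, $p=\infty$, and the usual criterion on the sum of $\mathcal H_\infty$ norms, and it also involves the widths of the intervals. An explicit predictor-feedback design attains both. For identical vehicles with $m$ predecessors and communication delays in $[\underline d,\overline d]$, where $\overline d$ does not exceed the actuation delay, the conditions are $h>\overline d/m$ and $h>\overline d-\underline d+\underline d/m$, respectively.

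## I. Introduction

### A. Motivation

A platoon can use short time headways only if speed disturbances do not grow along it. Actuation and communication delays both work against this. Predictor feedback counters the former, and information from several vehicles ahead is expected to counter the latter.

Samii, Angelopoulos, and Bekiaris-Liberis [1] combine the two ideas. For a common actuation delay, their Theorem 1 gives conditions on the gains of a specific law for vehicle stability, regulation, and $\mathcal L_2$ string stability. They leave distinct actuation delays as future work. Their theorem also does not say which headways are achievable, or whether peaks of speed errors can be kept from growing. We answer these questions, allowing the communication delays to be uncertain.

### B. Literature on Delay Compensation and Achievable Time Headways

Predictor feedback [2] is applied to single-predecessor CACC in [3], and communication delay is also compensated in [4], [5]. Distinct actuation delays are treated in [6], [7].

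Headway reduction under the MPF topology is studied in [8]–[10], and in [11], [12] for identical vehicles with an uncertain lag or actuation delay. The bounds in these works concern laws of a prescribed structure. Limitations valid for whole classes of linear controllers are derived by complex analysis in [13]. For $\mathcal L_p$ string stability see [14], and for nonnegative impulse responses in platoons see [3], [15].

To our knowledge, none of these works characterizes the achievable headways under uncertain communication delays, or shows how they depend on $p$.

### C. Contributions

For the model and the class of linear laws defined in Section II, we strengthen Theorem 1 of [1] as follows.

1. Sufficient conditions for one law are replaced by necessary and sufficient conditions over the whole class.
2. Actuation delays may be distinct, and one law works for all communication delays in given intervals.
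3. Whenever any law in the class achieves regulation and the string stability criterion of [1], our design does too. It then also gives $\mathcal L_p$ string stability for all $p\in[1,\infty]$.
4. For each $p\in(1,\infty)$ a weaker headway condition is exact. For identical vehicles, it lowers the infimal headway by a factor of up to $m$.

We also show that the conditions in [1] need a correction when the communication delays are unequal.

### D. Organization

Section II describes the platoon and the design. Section III states the results, and Section IV compares them with [1]. Section V concludes. The main proofs are in Appendices A and B.

## II. CACC for Heterogeneous Platoons With Distinct Actuation Delays and Uncertain Communication Delays

### A. Vehicle Model, Available Measurements, and Admissible Laws

*a) Vehicle dynamics:* Vehicle $0$ is the leader. Position, speed, acceleration, command, and spacing are denoted by $x_i,v_i,a_i,u_i,s_i$. The dynamics are

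$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-D_i),\tag{1}$$

with known $\tau_i>0$ and $D_i\ge0$. The leader obeys the last two equations. Follower $i\in\{1,\dots,N\}$ has desired time headway $h_i>0$ and listens to $m_i$ predecessors, where $1\le m_i\le i$. When one follower is considered, we drop the index $i$ from $m_i$ and from its link and design parameters.

*b) Available measurements:* Vehicle $i$ measures $s_i,v_i,a_i,u_i,v_{i-1}$ on board. From vehicle $i-n$, $1\le n\le m$, it receives $v_{i-n},a_{i-n},u_{i-n}$. For $n<m$ it also receives $s_{i-n}$ and that vehicle's measurement of $v_{i-n-1}$. The last signal equals $\dot s_{i-n}+v_{i-n}$, so it adds no information to the signals used in [1].

Everything received from vehicle $i-n$ has the constant delay

$$d_n\in[\underline d_n,\overline d_n],\qquad \underline d_n\ge0,\qquad J_n=\overline d_n-\underline d_n .\tag{2}$$

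The vector $(d_1,\dots,d_m)$ may be any point of this box. Known delays correspond to $J_n=0$. We set $d_0=\underline d_0=\overline d_0=0$.

*c) Admissible laws:* Let $\mathcal S$ be the set of Laplace transforms of real measures $g$ on $[0,\infty)$ with $\int e^{\delta t}|g|(dt)<\infty$ for some $\delta>0$.

Consider a causal, linear, time-invariant law that may depend on the intervals (2), but not on the actual delays. In closed loop with vehicle $i$, it forms a system whose inputs are the on-board signal $v_{i-1}$ and the received signals. The law is *admissible* if:

- (A1) The transfer functions from each of these inputs to $s_i,v_i,a_i,u_i$ belong to $\mathcal S$. This is individual vehicle stability.
- (A2) The transfer functions from the received commands to $u_i$ tend to zero as $s\to+\infty$. That is, there is no direct feedthrough of commands.

The law in [1] is admissible under the stability condition given there.

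The laws achieve *regulation* if $a_i\to0$, $v_i\to v_{\rm ss}$, and $s_i\to h_iv_{\rm ss}$ for all $i$, whenever $u_0$ vanishes after a finite time. Here $v_{\rm ss}$ is the limit of $v_0$.

### B. Predictor-Feedback CACC Design

Each vehicle is predicted over its own actuation delay [2]:

$$q_j(t)=e^{\Gamma_jD_j}\begin{bmatrix}0\\v_j(t)\\a_j(t)\end{bmatrix}+\int_{t-D_j}^te^{\Gamma_j(t-\theta)}B_ju_j(\theta)\,d\theta,\quad \Gamma_j=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-\frac1{\tau_j}\end{bmatrix},\quad B_j=\begin{bmatrix}0\\0\\\frac1{\tau_j}\end{bmatrix}.$$

The components of $q_j$ are

$$q_j^x(t)=x_j(t+D_j)-x_j(t),\qquad q_j^v(t)=v_j(t+D_j),\qquad q_j^a(t)=a_j(t+D_j).$$

Applying the same formula to the received signals yields $q_{i-n}(t-d_n)$, without knowledge of $d_n$.

The design has two modes. In the *energy mode* let $d_n^*=\overline d_n$, and in the *peak mode* let $d_n^*=\underline d_n$. With $H_n=h_i+\dots+h_{i-n+1}$, define

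$$\phi_n^*=\min\{d_{n-1}^*,\ \overline d_n-D_{i-n}\},\qquad M_n=H_n-D_i-\phi_n^*-\sum_{l=1}^{n-1}(\overline d_l-d_l^*).\tag{3}$$

Suppose that $\max_nM_n>0$. Then we can choose weights $w_n>0$ with sum one, and numbers $\epsilon,\gamma>0$, such that

$$2\epsilon+\gamma=\sum_{n=1}^mw_nM_n.\tag{4}$$

Let $\chi_n=1$ if $\overline d_n-D_{i-n}\le d_{n-1}^*$, and $\chi_n=0$ otherwise. Set $\lambda=\max_n\overline d_n$ and

$$W_n=\sum_{l=n}^mw_l,\qquad K_n=W_{n+1}+\chi_nw_n,\qquad b_n=K_n(\lambda+\overline d_n-d_{n-1}^*)+\gamma w_n,\tag{5}$$

where $W_{m+1}=0$. The speed signal used for predecessor $i-n$ is

$$f_n(t)=v_{i-n}(t-\phi_n),\qquad \phi_n=\begin{cases}d_n-D_{i-n},&\chi_n=1,\\ d_{n-1},&\chi_n=0.\end{cases}\tag{6}$$

It is available in both cases. It is $q^v_{i-n}(t-d_n)$ in the first, and the measurement made by vehicle $i-n+1$ in the second.

For a gain $k>0$, the control law is

$$u_i=q_i^a+\frac{\tau_i}{\epsilon^2}\Big[k(\rho-q_i^x)+\sum_{n=1}^m(w_n-kb_n)f_n-(1+2k\epsilon)q_i^v-(2\epsilon+k\epsilon^2)q_i^a\Big],\tag{7}$$

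$$\rho(t)=\sum_{n=1}^m\Big[W_ns_{i-n+1}(t-d_{n-1})+\chi_nw_nq_{i-n}^x(t-d_n)+K_n\int_{t-\lambda}^tv_{i-n}(\theta-d_n)\,d\theta\Big].\tag{8}$$

The weighted sum of spacings generalizes the one in [1], [9], which corresponds to $w_n=1/m$. The integral stores the recent motion of each predecessor, in the spirit of [4], [5]. Its role here is to prevent a negative pulse in the impulse response when $d_n<d_{n-1}$.

## III. String Stability Analysis

### A. Main Results

Under an admissible law, deviations from equilibrium satisfy

$$V_i(s)=\sum_{n=1}^mG_n(s)V_{i-n}(s),\qquad\text{that is,}\qquad v_i=\sum_{n=1}^mg_n*v_{i-n},\tag{9}$$

where the $g_n$ are finite measures on $\mathbb R$ (see Appendix B). As in [1], the speeds of the predecessors are regarded as independent inputs in (9).

The platoon is *$\mathcal L_p$ string stable* if, for every follower and all inputs in $\mathcal L_p(\mathbb R)$,

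$$\|v_i\|_p\le\max_{1\le n\le m}\|v_{i-n}\|_p.\tag{10}$$

By induction, (10) gives $\|v_i\|_p\le\|v_0\|_p$ for all $i$. Accelerations also satisfy (9), so the same bounds hold for them. The criterion used in [1], which implies (10) for $p=2$, is

$$\sum_{n=1}^m\sup_\omega|G_n(j\omega)|\le1.\tag{11}$$

The values of $M_n$ in the energy and peak modes are, respectively,

$$E_n=H_n-D_i-\min\{\overline d_{n-1},\ \overline d_n-D_{i-n}\},\tag{12}$$

$$P_n=H_n-D_i-\min\{\underline d_{n-1},\ \overline d_n-D_{i-n}\}-\sum_{l=1}^{n-1}J_l.\tag{13}$$

We have $P_n\le E_n$, with equality when the delays are known. We call a property *achievable* if there are admissible laws that provide it, together with regulation, for all delays in (2).

**Theorem 1.** *Consider the platoon (1), (2).*

*(a) Let $1<p<\infty$. Then $\mathcal L_p$ string stability is achievable if and only if $\max_nE_n>0$ for every follower.*

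*(b) Each of the following properties is achievable if and only if $\max_nP_n>0$ for every follower:*

- *criterion (11) for every follower;*
- *$\mathcal L_1$ string stability;*
- *$\mathcal L_\infty$ string stability;*
- *$\mathcal L_p$ string stability for all $p\in[1,\infty]$ simultaneously.*

*Proof:* Necessity is proved in Appendix B. Sufficiency follows from Theorem 2. ∎

**Theorem 2.** *Choose the parameters as in (3)–(5), and let $\Lambda=\lambda+\max\{\lambda,D_{i-1},\dots,D_{i-m}\}$. In the peak mode, let $\Theta=0$. In the energy mode, fix $p\in(1,\infty)$ and let $\Theta$ be the constant of Lemma 1 in Appendix A for $\kappa=\gamma/(\gamma+2m\lambda)$; for $p=2$ one may take $\Theta=2+2m\lambda/\gamma$. Let $k>0$ be small enough that*

$$4\lambda(e^{k\Lambda}-1)\le\gamma w_n,\qquad k\big(b_n+\Theta(\gamma+\lambda)\big)\le w_n,\qquad n=1,\dots,m.\tag{14}$$

*Then (7) is admissible, with closed-loop poles $-k,-1/\epsilon,-1/\epsilon$. If all followers use such laws, regulation is achieved. Moreover, for all delays in (2):*

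*(a) In the energy mode, $\|v_i\|_p^p\le\sum_nw_n\|v_{i-n}\|_p^p$.*

*(b) In the peak mode, $g_n$ is nonnegative and has mass $w_n$. Hence (11) holds, and (10) holds for all $p\in[1,\infty]$.*

*Proof:* See Appendix A. ∎

**Corollary 1.** *Let all actuation delays equal $D$, and let all intervals equal $[\underline d,\overline d]$ with $\overline d\le D$. Let $m_i=\min\{i,m\}$, $N>m$, $h_1>\overline d$, and $h_i=h$ for $i\ge2$. Then the conditions in Theorem 1(a) and 1(b) are, respectively,*

$$h>\frac{\overline d}{m}\qquad\text{and}\qquad h>\overline d-\underline d+\frac{\underline d}{m}.\tag{15}$$

*Proof:* Let $J=\overline d-\underline d$. For $i>m$ we have $E_n=nh-\overline d$ and $P_n=n(h-J)-\underline d$, which gives (15). For $i\le m$, take $n=i$. Then $E_i\ge h_1-\overline d>0$, and $P_i=h_1-\overline d+(i-1)(h-J)>0$ when $h>J$. ∎

Thus, for the energy of speed errors, look-ahead divides the whole communication delay by $m$. For their peaks, it divides only the known part. If $\underline d=0$, it gives no reduction at all for the peaks.

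A follower with a long actuation delay is helped if its predecessors announce their commands early. Postponing the execution of commands, while broadcasting them at once, replaces $D_i$ by some $\hat D_i\ge D_i$. We write $\overline d_{i,n}$ and $J_{i,n}$ for the link data of follower $i$.

**Corollary 2.** *Assume that $\overline d_{i,n}\le D_{i-n}$ for all links. Suppose the followers may choose any $\hat D_i\ge D_i$, while $\hat D_0=D_0$. Give the link from $i-n$ to $i$ the length $\overline d_{i,n}$ in case (a) of Theorem 1, and the length $\overline d_{i,n}+\sum_{l=1}^{n-1}J_{i,l}$ in case (b). Let $L_i$ be the length of a shortest path from the leader to vehicle $i$. Then the respective properties are achievable for some choice of the $\hat D_i$ if and only if*

$$h_1+\dots+h_i>L_i+D_i-D_0,\qquad i=1,\dots,N.\tag{16}$$

*Proof:* Let $c_{i,n}$ be the link length and let $y_i=h_1+\dots+h_i+D_0-\hat D_i$, so that $y_0=0$. The condition in Theorem 1 becomes $y_i>\min_n(y_{i-n}+c_{i,n})$. By induction it implies $y_i>L_i$ for $i\ge1$, and hence (16). Conversely, under (16), choose $\hat D_i$ so that $y_i=L_i+i\delta$. For small $\delta>0$, this satisfies both the condition and $\hat D_i\ge D_i$. ∎

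In (16), the actuation delays do not accumulate along the platoon.

*Remark 1:* Assumption (A2) only decides the boundary case. Without it, Appendix B still shows that $\max_nE_n\ge0$, or $\max_nP_n\ge0$, is necessary.

*Remark 2:* Suppose latencies vary in $[0,T]$, and messages are stamped by a clock whose unknown constant offset is at most $o$ in modulus. Releasing each message at local time "stamp $+\,T+o$" produces a constant delay in $[T,T+2o]$. Theorem 2 therefore covers time-varying latencies with imperfect clocks.

### B. Numerical Illustration

The table gives the infimal headways (15), in seconds, for $\overline d=0.2$ and any $D\ge0.2$.

| Requirement | $m=1$ | $m=2$ | $m=4$ |
|---|---|---|---|
| $1<p<\infty$, any $\underline d$ | 0.20 | 0.10 | 0.05 |
| $p\in\{1,\infty\}$ or (11), $\underline d=0.2$ | 0.20 | 0.10 | 0.05 |
| $p\in\{1,\infty\}$ or (11), $\underline d=0.12$ | 0.20 | 0.14 | 0.11 |
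| $p\in\{1,\infty\}$ or (11), $\underline d=0$ | 0.20 | 0.20 | 0.20 |

### C. Choice of Control Parameters

One first chooses weights that make the right side of (4) positive, then splits that margin between $\epsilon$ and $\gamma$, and finally obtains $k$ from (14).

For example, take $m=3$, $h=0.4$, $D=0.7$, and delays in $[0,0.1]$. In the peak mode, $P_n=0.3n$, so equal weights give the margin $0.6$. With $\epsilon=0.15$ and $\gamma=0.3$ we get $(b_1,b_2,b_3)=(9,7,5)/30$, and $k=0.25$ satisfies (14).

Near the thresholds, $\epsilon$ and $k$ are small. The design then has high gain in the speed loop and slow convergence of the spacing. Long actuation delays also reduce the gain $k$ allowed by (14).

## IV. Comparison With the Equal-Weight Design

Let $D_j=D$ for all $j$. With gains $\alpha,b,c>0$ and $k_0=\alpha/h_i$, the law in [1] is

$$\frac{u_i}{\tau_i}=\sum_{n=1}^m\Big[(m-n+1)k_0(\hat s_{i-n+1}-h_{i-n+1}\hat v_{i-n+1})+b(\hat v_{i-n}-\hat v_i)+c(\hat a_{i-n}-\hat a_i)\Big].$$

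Here $\hat v_{i-n}=q^v_{i-n}(t-d_n)$, $\hat a_{i-n}=q^a_{i-n}(t-d_n)$, and

$$\hat s_{i-n+1}=s_{i-n+1}(t-d_{n-1})+q^x_{i-n}(t-d_n)-q^x_{i-n+1}(t-d_{n-1}).$$

Collecting the terms that belong to each vehicle, with $\tilde b_n=b-(m-n)k_0h_{i-n}$, gives

$$G_n(s)=\frac{(cs^2+\tilde b_ns+k_0)e^{-sd_n}+(m-n+1)k_0e^{-sD}(e^{-sd_{n-1}}-e^{-sd_n})}{s^3+(\tau_i^{-1}+mc)s^2+m(\alpha+b)s+mk_0}.\tag{17}$$

Set $\Delta_n=d_n-d_{n-1}$ and $\varrho_n=(m-n+1)k_0\Delta_n$. Expansion at zero gives $|mG_n(j\omega)|^2=1-Q_n\omega^2/k_0^2+O(\omega^4)$, where

$$Q_n=(\alpha+b)^2-(\tilde b_n+\varrho_n)^2-\frac{2k_0}{m\tau_i}-k_0\varrho_n(2D-\Delta_n).\tag{18}$$

Since $G_n(0)=1/m$, criterion (11) requires $Q_n\ge0$ for all $n$. This has two consequences.

*a) Attainable headways:* Let $h_i=h_{i-1}=h$ and $d_1=d\le2D$. If $h\le d$, then

$$\tilde b_1+\varrho_1=\alpha+b+m\alpha(d/h-1)\ge\alpha+b,$$

so $Q_1<0$. Hence no choice of gains and of $m$ lets the law in [1] satisfy (11) with $h\le d$. In the setting of Corollary 1, law (7) satisfies (11) for every $h>d/m$ when the delay $d$ is known. It gives $\mathcal L_2$ string stability for the same headways when only the upper bound $d$ is known.

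*b) Unequal communication delays:* For $n\ge2$, the transfer functions in [1] omit the second term in the numerator of (17). That term vanishes only if $d_n=d_{n-1}$, and its omission affects the theorem.

To see this, take $N=2$, $m_i=i$, $\tau_i=0.1$, $D=0.7$, $(\alpha,b,c)=(5,10,2)$, $h_1=2.5$, and $h_2=1$. Let the messages of vehicles $0$ and $1$ have delays $0.6$ and $0$. The stability condition of [1] holds, and in the notation of that paper

$$\beta_1=110,\quad\bar\beta_1=100.88,\quad\bar\gamma_1=25,\quad\beta_2=\bar\beta_2=120,\quad\bar\gamma_2=675,\quad\gamma_{2,2}=300.$$

Thus all hypotheses of [1, Theorem 1] hold. Yet for vehicle $2$ we find $Q_2=225-169-50-12=-6$, so (11) fails. Theorem 2 applies to this platoon, because $P_1>0$ for both followers.

## V. Conclusions and Future Work

For admissible linear laws and uncertain constant communication delays, we characterized the headways compatible with regulation and string stability in the sense of (10) or (11). The widths of the delay intervals matter for $p\in\{1,\infty\}$ and for (11), but not for $1<p<\infty$. One predictor-feedback structure attains both conditions.

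The necessity results do not cover adaptive laws, which could identify the delays, or notions of string stability that only compare each vehicle with the leader. Uncertain vehicle parameters, input constraints, and collision avoidance are not treated. These are natural next questions.

## Appendix A: Proof of Theorem 2

*1) Individual vehicle stability.* Let $X=(s_i-q_i^x,\ q_i^v,\ q_i^a)$. By (1),

$$\dot X_1=v_{i-1}-X_2,\qquad \dot X_2=X_3,\qquad \tau_i\dot X_3=u_i-X_3.$$

Since $W_1=1$, law (7) gives

$$\epsilon^2\dot X_3+(2\epsilon+k\epsilon^2)X_3+(1+2k\epsilon)X_2=kX_1+k(\rho-s_i)+\sum_n(w_n-kb_n)f_n.\tag{A.1}$$

This is a delay-free system with characteristic polynomial $(s+k)(1+\epsilon s)^2$. It is driven by $v_{i-1}$ and by finite-memory functionals of the received signals.

The command $u_i$ is a linear combination of $X$ and these inputs. Moreover,

$$v_i(t)=X_2(t-D_i),\qquad a_i(t)=X_3(t-D_i),\qquad s_i(t)=X_1(t)+\int_{t-D_i}^tX_2(\theta)\,d\theta.$$

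This proves (A1). Received commands enter only through integrals, which proves (A2).

*2) Regulation.* We use induction on $i$, including in the hypothesis that the commands of the predecessors tend to zero. All inputs of (A.1) then converge, and so does $X$. Its equations give $X_2\to v_{\rm ss}$, $X_3\to0$, and $u_i\to0$. Also, $q_j^x\to D_jv_{\rm ss}$ for $j\le i$.

From (A.1),

$$\lim\rho=\Big(D_i+2\epsilon+\sum_nb_n\Big)v_{\rm ss}.$$

From (8) and $\sum_nW_nh_{i-n+1}=\sum_nw_nH_n$,

$$\lim\rho=\lim s_i-h_iv_{\rm ss}+v_{\rm ss}\sum_n(w_nH_n+\chi_nw_nD_{i-n}+K_n\lambda).$$

For either value of $\chi_n$, (5) gives

$$b_n-K_n\lambda-\chi_nw_nD_{i-n}=w_n(\gamma+\phi_n^*)+W_{n+1}\overline d_n-W_nd_{n-1}^*.$$

Summed over $n$, the last two terms give

$$\sum_nW_{n+1}(\overline d_n-d_n^*)=\sum_nw_n\sum_{l=1}^{n-1}(\overline d_l-d_l^*).$$

Comparing the two expressions for $\lim\rho$, we obtain

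$$\lim s_i-h_iv_{\rm ss}=\Big(2\epsilon+\gamma-\sum_nw_nM_n\Big)v_{\rm ss},$$

which is zero by (4).

*3) Impulse responses.* When (8) is differentiated, the terms $v_{i-n}(t-d_n)$ cancel by the definition of $K_n$. What remains is

$$\frac{d}{dt}(\rho-q_i^x)=-q_i^v+\sum_n\Big[w_nf_n+K_n\big(v_{i-n}(t-d_{n-1})-v_{i-n}(t-d_n-\lambda)\big)\Big].$$

Differentiating (A.1) and transforming therefore gives

$$G_n(s)=\frac{e^{-sD_i}}{(1+\epsilon s)^2}\,\hat\mu_n(s),\tag{A.2}$$

$$\hat\mu_n(s)=(w_n-kb_n)e^{-s\phi_n}+\frac{k^2b_ne^{-s\phi_n}+kK_n\big(e^{-sd_{n-1}}-e^{-s(d_n+\lambda)}\big)}{s+k}.\tag{A.3}$$

The first factor in (A.2) is the transform of a probability density. The function $\hat\mu_n$ is the transform of a measure $\mu_n$ of total mass $w_n$.

Let $e_k(t)=e^{-kt}$ for $t>0$ and $e_k(t)=0$ otherwise. Put $\ell_n=d_n+\lambda-d_{n-1}\in[0,2\lambda]$, and note that $0\le d_n+\lambda-\phi_n\le\Lambda$. We claim that

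$$e_k(t-d_{n-1})-e_k(t-d_n-\lambda)\ge-k\ell_ne^{k\Lambda}e_k(t-\phi_n).$$

For $t\le d_n+\lambda$, the left side is nonnegative. For larger $t$, it equals $-(1-e^{-k\ell_n})e^{-k(t-d_n-\lambda)}$, and the claim follows from $1-e^{-k\ell_n}\le k\ell_n$.

Since $0\le K_n\le1$, the first inequality in (14) gives $K_n\ell_n(e^{k\Lambda}-1)\le\gamma w_n/2$. Hence, as measures,

$$\mu_n\ge(w_n-kb_n)\,\delta_{\phi_n}+k^2\eta_ne_k(t-\phi_n)\,dt,\tag{A.4}$$

where $\delta_{\phi_n}$ is the unit mass at $\phi_n$ and

$$\eta_n=b_n-K_n\ell_n-\frac{\gamma w_n}2=\frac{\gamma w_n}2+K_n\big[(\overline d_n-d_n)-(d_{n-1}^*-d_{n-1})\big].\tag{A.5}$$

*4) Peak mode.* Here $d_{n-1}^*\le d_{n-1}$, so $\eta_n>0$. By (14) and (A.4), $\mu_n\ge0$. Thus $g_n\ge0$ has mass $w_n$, and $\sup_\omega|G_n(j\omega)|=w_n$. Young's convolution inequality gives $\|v_i\|_p\le\sum_nw_n\|v_{i-n}\|_p$ for every $p\in[1,\infty]$. This proves (b).

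*5) Energy mode.* Individual coefficients $\eta_n$ may now be negative, but their sum is positive. Indeed, $K_n\ge W_{n+1}\ge K_{n+1}$, with $K_{m+1}=0$. Summation by parts in (A.5) gives

$$\sum_n\eta_n=\frac\gamma2+\sum_n(K_n-K_{n+1})(\overline d_n-d_n)\ge\frac\gamma2.$$

Also, $|\eta_n|\le\gamma w_n/2+\lambda$. With $\kappa=\gamma/(\gamma+2m\lambda)$, it follows that

$$\sum_n\eta_n\ge\kappa\sum_n|\eta_n|,\qquad |\eta_n|\le\gamma+\lambda.\tag{A.6}$$

To exploit this cancellation between different predecessors, we use the Bregman divergence

$$\mathcal B(a,b)=|a|^p-|b|^p-\psi(b)(a-b)\ge0,\qquad \psi(b)=p|b|^{p-1}\operatorname{sgn}b.$$

Expressing a loss of $\mathcal L_p$ norm through $\mathcal B$ is the idea behind Hardy–Stein identities; see [16]. The next lemma is a form of Young's inequality for shifted convex functions, as in [17]. We include a proof.

**Lemma 1.** *For $1<p<\infty$ and $0<\kappa\le1$ there is $\Theta>0$ such that, for all real $a,b,c$,*

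$$|\mathcal B(a,c)-\mathcal B(b,c)|\le\kappa\,\mathcal B(b,c)+\Theta\,\mathcal B(a,b).$$

*For $p=2$ one may take $\Theta=1+1/\kappa$.*

*Proof:* We have

$$\mathcal B(a,c)-\mathcal B(b,c)=\mathcal B(a,b)+(\psi(b)-\psi(c))(a-b),$$

so it suffices to bound the last product. For $p=2$, use $2|b-c||a-b|\le\kappa(b-c)^2+(a-b)^2/\kappa$.

For general $p$, homogeneity, symmetry, and continuity allow us to assume $b=1$. Put $x=|a-1|$, $y=|c-1|$, and $\varphi(y)=y(1+y)^{p-2}$. The function $\varphi$ is increasing. Consider the ratios

$$\frac{\mathcal B(a,1)}{x\varphi(x)},\qquad\frac{\mathcal B(1,c)}{y\varphi(y)},\qquad\frac{|\psi(1)-\psi(c)|}{\varphi(y)}.$$

They are continuous and positive away from $1$, and they have finite positive limits at $1$ and at $\pm\infty$. Hence they lie in $[1/c_0,c_0]$ for some $c_0\ge1$.

Let $\delta=\kappa/c_0^2$. If $x\le\delta y$, then $x\varphi(y)\le\delta y\varphi(y)$. Otherwise, $x\varphi(y)\le x\varphi(x/\delta)\le\delta^{-p}x\varphi(x)$. In both cases,

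$$|\psi(1)-\psi(c)|\,x\le\kappa\,\mathcal B(1,c)+c_0^2\delta^{-p}\,\mathcal B(a,1).$$

Take $\Theta=1+c_0^2\delta^{-p}$. ∎

Let $v_{i-n}\in\mathcal L_p(\mathbb R)$ and $z=\sum_n\mu_n*v_{i-n}$. By (A.2), $\|v_i\|_p\le\|z\|_p$. Define

$$\Phi_n(\sigma)=\int\mathcal B\big(v_{i-n}(t-\sigma),z(t)\big)dt,\qquad \Psi(\sigma)=\int\mathcal B\big(z(t-\sigma),z(t)\big)dt.$$

These functions are nonnegative, and they are bounded by Hölder's inequality. Integrate $\Phi_n$ against $\mu_n$ and sum over $n$. The terms containing $\psi(z)$ cancel, by the definition of $z$ and because the masses sum to one. Therefore

$$\sum_nw_n\|v_{i-n}\|_p^p-\|z\|_p^p=\sum_n\int\Phi_n\,d\mu_n.\tag{A.7}$$

Apply Lemma 1 with $a=v_{i-n}(t-\phi_n-\sigma)$, $b=z(t-\sigma)$, and $c=z(t)$, and integrate in $t$. This gives

$$|\Phi_n(\phi_n+\sigma)-\Psi(\sigma)|\le\kappa\Psi(\sigma)+\Theta\,\Phi_n(\phi_n).$$

Let $\bar\Psi=\int_0^\infty ke^{-k\sigma}\Psi(\sigma)\,d\sigma\ge0$. Since $\Phi_n\ge0$, we may use (A.4) to obtain

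$$\sum_n\int\Phi_n\,d\mu_n\ge\sum_n\big(w_n-kb_n-k\Theta|\eta_n|\big)\Phi_n(\phi_n)+k\bar\Psi\sum_n\big(\eta_n-\kappa|\eta_n|\big).$$

Both sums are nonnegative by (14) and (A.6). Together with (A.7), this proves (a). ∎

## Appendix B: Proof of Necessity in Theorem 1

Fix admissible laws that achieve regulation, and fix a follower $i$.

*1) Structure of the transfer functions.* Let $A_0$ be the transfer function from the on-board signal $v_{i-1}$ to $v_i$. Let $R_n^s,R_n^r,R_n^v,R_n^a,R_n^u$ be those to $v_i$ from the five signals received from vehicle $i-n$. In order, these signals are its spacing, its measurement of $v_{i-n-1}$, its speed, its acceleration, and its command. We set $R_m^s=R_m^r=0$. None of these functions depends on the communication delays.

The corresponding transfer functions to $s_i$ are $(1-A_0)/s$ and $-R/s$, where $R$ is any of the $R_n^\bullet$. By (A1), $A_0(0)=1$ and $R(0)=0$.

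Now substitute $S_j=(V_{j-1}-V_j)/s$ and $U_j=s(\tau_js+1)e^{sD_j}V_j$. We obtain (9) with

$$G_n=e^{-sd_{n-1}}A_{n-1}-e^{-sd_n}C_n,\tag{B.1}$$

where, for $1\le n\le m$,

$$A_n=\frac{R_n^s}s+R_n^r,\qquad C_n=\frac{R_n^s}s-R_n^v-sR_n^a-s(\tau_{i-n}s+1)e^{sD_{i-n}}R_n^u.$$

By (1), each of $A_0$ and the $R_n^\bullet$ has the form $e^{-sD_i}T(s)/(s(\tau_is+1))$, where $T\in\mathcal S$ is the corresponding transfer function to $u_i$. It follows that $A_n$ and $C_n$ are time shifts of elements of $\mathcal S$, so $g_n$ is a finite measure.

It also follows that $e^{sD_i}A_n$ and $e^{s(D_i-D_{i-n})}C_n$ are analytic near the closed right half-plane and bounded on it. They tend to zero as $s\to+\infty$; for the term containing $R_n^u$, this uses (A2). The same three properties then hold for

$$F_n(s)=e^{s\theta_n}G_n(s),\qquad \theta_n=D_i+\min\{d_{n-1},\ d_n-D_{i-n}\}.\tag{B.2}$$

In this appendix, define $W_n=A_{n-1}(0)$ and $w_n=W_n-W_{n+1}$. Then $W_1=1$, $W_{m+1}=0$, and $C_n(0)=A_n(0)=W_{n+1}$. Hence $\sum_nw_n=1$, and (B.1) gives

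$$G_n(0)=w_n,\qquad -G_n'(0)=r_n+W_nd_{n-1}-W_{n+1}d_n,\tag{B.3}$$

where $r_n=C_n'(0)-A_{n-1}'(0)$. The numbers $w_n$ and $r_n$ do not depend on the delays.

*2) Consequence of regulation.* Start the platoon at rest, and apply a leader command of finite duration with $v_{\rm ss}=1$. By regulation, $sV_j\to1$ and $sS_j\to h_j$ as $s\downarrow0$. From (9),

$$sV_i\,\frac{1-\sum_nG_n}{s}=\sum_nG_n\,s\,(S_i+\dots+S_{i-n+1}).$$

Let $s\downarrow0$. Since the delay terms in (B.3) telescope, we get

$$-\sum_nG_n'(0)=\sum_nr_n=\sum_nw_nH_n.\tag{B.4}$$

*3) From (10) to frequency conditions.* Let $\zeta$ be smooth and compactly supported, with $0\le\zeta\le1$ and $\zeta(0)=1$. For $\omega_n>0$ and $L>0$, take

$$v_{i-n}(t)=\zeta(t/L)\cos\big(\omega_nt-\arg G_n(j\omega_n)\big).$$

Then $g_n*v_{i-n}$ differs from $|G_n(j\omega_n)|\,\zeta(t/L)\cos\omega_nt$, in the $\mathcal L_p$ norm, by at most

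$$L^{1/p}\int\|\zeta(\cdot-\sigma/L)-\zeta\|_p\,|g_n|(d\sigma)=o(L^{1/p}),\qquad L\to\infty.$$

For $p<\infty$, the norm of such a windowed sinusoid, divided by $L^{1/p}$, tends to a positive constant that does not depend on its frequency or phase. We use these inputs in three ways.

- For $1<p<\infty$, take all $\omega_n$ equal. Then (10) gives $\sum_n|G_n(j\omega)|\le1$ for all $\omega>0$, and hence for all real $\omega$.
- For $p=\infty$, take arbitrary $\omega_n$ and evaluate the output at $t=0$. This gives $\sum_n|G_n(j\omega_n)|\le1$, and hence (11).
- For $p=1$, take arbitrary $\omega_n$ and translate the inputs so that their supports are disjoint. The norms of the main terms add, and we again get (11).

It therefore remains to treat the pointwise bound $\sum_n|G_n(j\omega)|\le1$ and criterion (11). In both cases $\sum_n|w_n|\le1=\sum_nw_n$, so all $w_n\ge0$.

*4) A boundary estimate.* We use the following classical form of Julia's lemma.

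**Lemma 2.** *Let $F$ be analytic near the closed right half-plane, bounded on it, and real on the real axis. If $|F(j\omega)|\le F(0)$ for all $\omega$, then $F'(0)\le0$. The inequality is strict if, in addition, $F(0)>0$ and $F(s)\to0$ as $s\to+\infty$.*

*Proof:* By the maximum principle for bounded analytic functions, $Y=F(0)-\operatorname{Re}F$ is nonnegative and harmonic in the half-plane. Harnack's inequality gives $Y(s)\ge sY(1)$ for $0<s\le1$. Hence $-F'(0)\ge Y(1)\ge0$. Under the additional assumptions, $Y$ is not identically zero, so $Y(1)>0$. ∎

*5) Part (a).* Set $d_n=\overline d_n$ for all $n$, and let $F=\sum_nF_n$. Then $F(0)=1$ and $|F(j\omega)|\le1$. Lemma 2, (B.2), and (B.4) give

$$0<-F'(0)=\sum_nw_n(H_n-\theta_n)=\sum_nw_nE_n.$$

Hence $\max_nE_n>0$.

*6) Part (b).* We have $\sup_\omega|G_n(j\omega)|\ge w_n$ and $\sum_nw_n=1$. Criterion (11) thus forces $\sup_\omega|G_n(j\omega)|=w_n$, for every $n$ and for all delays in (2).

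We may therefore apply Lemma 2 to each $F_n$ separately, with a different delay vector for each $n$. For $F_n$, choose $d_{n-1}=\underline d_{n-1}$ and $d_n=\overline d_n$. By (B.3),

$$r_n+W_n\underline d_{n-1}-W_{n+1}\overline d_n\ge w_n\big(D_i+\min\{\underline d_{n-1},\ \overline d_n-D_{i-n}\}\big).$$

The inequality is strict whenever $w_n>0$, which holds for at least one $n$. Sum over $n$, and use (B.4) together with

$$\sum_n\big(W_{n+1}\overline d_n-W_n\underline d_{n-1}\big)=\sum_nW_{n+1}J_n=\sum_nw_n\sum_{l=1}^{n-1}J_l.$$

The result is $\sum_nw_nP_n>0$. Hence $\max_nP_n>0$. ∎
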